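# Offline Constrained Reinforcement Learning under Partial Coverage: Only the Smaller of the Policy and Ratio Classes Matters at First Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how each function class affects the sample complexity of offline constrained reinforcement learning in the setting of Ko, Tewari and Hong. There, a class $\mathcal Q$ contains the action values of all policies in a class $\Pi$, and a class $\mathcal W$ contains the density ratio of one optimal policy. Their guarantee scales as $\log(|\mathcal W||\Pi||\mathcal Q|)/\epsilon^2$. We show that, with the other parameters fixed, the minimax sample complexity is
$$
\Theta\!\left(\frac{\log\min\{|\mathcal W|,|\Pi|\}}{\epsilon^2}+\frac{\log(|\mathcal W||\Pi||\mathcal Q|)}{\epsilon}\right).
$$
Thus two of the three classes drop out of the leading term, without any completeness assumption or additional coverage. Our leading term is also optimal in the concentrability coefficient and the horizon. The algorithm needs neither Slater's condition nor the data distribution, and it returns a single stationary policy. Without constraints, the minimum extends over all three classes. One constraint therefore makes the problem strictly harder.

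## 1 Introduction

In offline constrained reinforcement learning (RL), a learner uses logged transitions to maximize one expected return while keeping several others above given thresholds. The logs usually cover few policies. In large state spaces, the learner must also rely on function approximation.

Ko, Tewari and Hong [1] address both difficulties with the primal-dual algorithm PDOCRL. It uses a policy class $\Pi$, a value class $\mathcal Q$, and a density-ratio class $\mathcal W$ bounded by $C$. Let $H=1/(1-\gamma)$ be the horizon, $I$ the number of constraints, $\varphi$ the Slater margin and $\delta$ the failure probability. Set
$$
L=\log\frac{2(I+1)|\mathcal W||\Pi||\mathcal Q|}{\delta},
\qquad
\ell=\log\frac{2(I+1)\min\{|\mathcal W|,|\Pi|\}}{\delta}.
$$
Their main theorem bounds normalized suboptimality and constraint violation by $O(C(H+1/\varphi)\sqrt{L/n})$.

This bound is governed by the largest class. A user who compares a few simple policies pays for all the complexity of $\mathcal W$ and $\mathcal Q$. Doubly robust policy learning avoids this cost when the values and ratios of every policy can be estimated. Under partial coverage, however, a competing policy may have no density ratio at all. We therefore ask:

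> *When only one policy is covered, which of the three classes must be paid for at the rate $\epsilon^{-2}$?*

The answer is the smaller of $\mathcal W$ and $\Pi$. Under the statistical assumptions of [1], with Slater's condition removed, we prove the error bound
$$
O\!\left(\sqrt{\frac{CH\ell}{n}}+\frac{CH^{3/2}L}{n}\right).
$$
Up to a constant, this is at most the bound of [1] whenever the latter is below one. Table 1 compares it with our lower bound.

The proof rests on a rigidity property of the Bellman flow equation. We test each pair $(w,\pi)$ against bounded functions built from the three classes. Among the pairs that pass, either component nearly determines the other. This holds even when $w$ is far from any true density ratio of $\pi$. The passing pairs thus form at most $\min\{|\mathcal W|,|\Pi|\}$ small clusters, and optimizing within a cluster costs only $O(1/n)$.

**Table 1.** Samples needed for accuracy $\epsilon$, up to absolute constants. The lower bound has $I=1$ and $\delta=0.1$.

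| Result | Samples | Slater's condition | Output |
|---|---|---|---|
| PDOCRL [1] | $C^2(H+1/\varphi)^2L/\epsilon^2$ | Required | Mixture of policies |
| **Upper bound (Theorem 2)** | $CH\ell/\epsilon^2+CH^{3/2}L/\epsilon$ | Not required | One policy in $\Pi$ |
| **Lower bound (Theorem 3)** | $CH\ell/\epsilon^2+CHL/\epsilon$ | Satisfied | Any policy |

The two bounds differ by a factor $\sqrt H$ in the lower-order term, and we do not close this gap. Our algorithm can always be run by enumeration. It also has an oracle-efficient implementation with the same guarantee, but the oracles are stronger than those of PDOCRL (Section 3.3).

### 1.1 Related work

**Offline constrained RL with function approximation.** The guarantees in [2, 3] need coverage of all policies. Partial coverage is treated in [4, 5] and in [1], which is our starting point. The Lagrangian with an explicit policy variable appears in [6, 7]. Unconstrained guarantees under similar realizability assumptions appear in [7, 8], and the leading term in [8] also involves all three classes. Our rule for switching between the objective and a violated constraint comes from CRPO [9].

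**Doubly robust methods.** Nuisance errors are known to be of second order in policy learning when the nuisances can be estimated for every policy [10, 11, 12]. Our scores are based on the doubly robust estimator of [13]. Uehara et al. [14] prove first-order efficiency for policy evaluation under completeness. Our test statistic is their stabilized minimax objective, applied to a different test class.

**Evaluation without completeness.** Van der Laan and Kallus show that a realizable ratio can be learned through a KL contraction [15], and that occupancy weighting removes the need for completeness in fitted evaluation [16]. These are the closest precedents for Proposition 1(ii) and Lemma 6. They concern a fixed, covered policy, whereas our statements must hold for uncovered policies. We also use the Dirichlet-form view of temporal differences [17, 18], and bounded pairwise tests in the spirit of $\rho$-estimation [19].

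**Lower bounds.** One of our hard families adapts the planted-subset construction of Foster et al. [20]. Another hides the identity of an intermediate state among tied actions, a device also used by Liu, Snyder and Wei [21].

## 2 Preliminaries

**Notations.** Let $\kappa=1-\gamma=1/H$ and $z=(s,a)$. We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$, so $f^2(s,\pi)$ is an average of squares. For $x,y\ge0$, let $[x:y]=(x-y)/(x+y)$, with $[0:0]=0$. This operation acts pointwise on functions. The symbol $\lesssim$ hides absolute constants only.

### 2.1 Constrained reinforcement learning

The state and action spaces are finite but arbitrarily large. The transition kernel $P$ is unknown. The start state $s_0$, the discount $\gamma\in(0,1)$ and the rewards $r_0,\dots,r_I:\mathcal S\times\mathcal A\to[0,1]$ are known. We use normalized values
$$
q_i^\pi(z)=\kappa\,\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tr_i(z_t)\,\Big|\,z_0=z\Big],
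\qquad v_i(\pi)=q_i^\pi(s_0,\pi).
$$
Let $\pi^*$ maximize $v_0$ subject to $v_i\ge\tau_i$ for $i=1,\dots,I$. A policy $\pi$ is an *$\epsilon$-solution* if
$$
v_0(\pi)\ge v_0(\pi^*)-\epsilon,\qquad v_i(\pi)\ge\tau_i-\epsilon\quad(i=1,\dots,I).
$$
We write $\mu^*$ for the normalized discounted occupancy measure of $\pi^*$, and $d^*$ for its state marginal.

### 2.2 Offline dataset and function classes

The data are $n$ independent transitions $(z,s')$, with $z\sim\mu_D$ and $s'\sim P(\cdot|z)$. The distribution $\mu_D$ is unknown. We take $n$ even and split the data into halves $\mathcal D_1,\mathcal D_2$, with empirical means $\widehat{\mathbb E}_1,\widehat{\mathbb E}_2$. The population mean is $\mathbb E$. Inside these means, state-action functions without an argument are evaluated at $z$.

The classes $\mathcal Q$, $\mathcal W$ and $\Pi$ are finite, and $\Pi$ consists of stationary policies.

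**Assumption 1 (Value realizability).** The functions in $\mathcal Q$ take values in $[0,1]$, and $q_i^\pi\in\mathcal Q$ for all $\pi\in\Pi$ and $0\le i\le I$.

**Assumption 2 (One realizable ratio).** The functions in $\mathcal W$ take values in $[0,C]$. Moreover, $\pi^*\in\Pi$ and $\mu^*=w^*\mu_D$ for some $w^*\in\mathcal W$.

These follow from the assumptions of [1]. The value class there contains the unnormalized functions $Q_0^\pi$ and $Q_0^\pi+BQ_i^\pi$, where $B=1+1/\varphi$. Add all pairwise differences divided by $B$, multiply by $\kappa$, and discard functions that leave $[0,1]$. This gives Assumption 1 and changes $L$ by at most a constant factor.

## 3 Main results for offline constrained RL

For a pair $p=(w,\pi)$, define the temporal difference and the flow residual by
$$
d_\pi f(z,s')=\gamma f(s',\pi)-f(z),\qquad
R_p(f)=\kappa f(s_0,\pi)+\mathbb E[w\,d_\pi f].
$$
Let $\nu_w(s)=\kappa\mathbf 1\{s=s_0\}+\gamma\mathbb E[w\mathbf 1\{s'=s\}]$. Then $R_p(f)=\sum_s\nu_w(s)f(s,\pi)-\mathbb E[wf]$. The Bellman equation and the flow equation $\nu_{w^*}=d^*$ give the two identities behind the Lagrangian of [1]:
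$$
\kappa\mathbb E[wr_i]+R_p(q_i^\pi)=\kappa v_i(\pi),\qquad
R_{(w^*,\pi)}(f)=\mathbb E_{s\sim d^*}[f(s,\pi)-f(s,\pi^*)].\tag{1}
$$

Estimating the Lagrangian uniformly over all three classes costs $\sqrt{L/n}$. We instead estimate it near a small number of pairs. Fix a sufficiently large absolute constant $c_0$, and set
$$
\alpha=\frac{c_0C\ell}{n},\quad \beta=\frac{c_0CL}{n},\quad
\sigma=\sqrt{\kappa+H\beta},\quad \eta=\frac{\sqrt\alpha}{\sigma},\quad
\xi=2\sigma\sqrt\alpha+3\beta.
$$
Note that $\alpha\le\beta$ and $\eta\le1$.

### 3.1 Balanced pairs and rigidity

Let $\phi(x)=(2x-x^2)/3$, and let $\mathcal U$ consist of the functions $1$, $q$, $q-\tilde q$ and $(q-\tilde q)_+$ for $q,\tilde q\in\mathcal Q$. Define
$$
\begin{aligned}
\mathcal F_0&=\{u,u^2:u\in\mathcal U\}\cup\{\phi([w:\tilde w]):w,\tilde w\in\mathcal W\}\cup\{\phi([\pi:\tilde\pi]):\pi,\tilde\pi\in\Pi\},\\
\mathcal F&=\{\pm\vartheta f:f\in\mathcal F_0,\ \vartheta\in\{1/24,\sqrt\kappa\}\}.
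\end{aligned}
$$
These functions are bounded by one, and $\log|\mathcal F|\lesssim L$. They are built from the given classes, so they require no new realizability assumption.

**Definition 1.** A pair $(w,\pi)\in\mathcal W\times\Pi$ is *balanced* if, for every $f\in\mathcal F$,
$$
\widehat T(w,\pi;f):=\kappa f(s_0,\pi)+\widehat{\mathbb E}_1\big[w\{d_\pi f+(d_\pi f)^2\}\big]\ge-5\beta.
$$

We measure distances by triangular discrimination:
$$
\Delta(w,\tilde w)=\mathbb E\frac{(w-\tilde w)^2}{w+\tilde w},\qquad
\Delta_w(\pi,\tilde\pi)=\sum_{s,a}\nu_w(s)\frac{(\pi(a|s)-\tilde\pi(a|s))^2}{\pi(a|s)+\tilde\pi(a|s)}.
$$

**Proposition 1 (Rigidity).** *With probability at least $1-\delta/2$:*

*(i) The pair $(w^*,\pi^*)$ is balanced.*

*(ii) If $(w,\pi)$ and $(\tilde w,\pi)$ are balanced, then $\Delta(w,\tilde w)\lesssim H\beta$.*

*(iii) If $(w,\pi)$ and $(w,\tilde\pi)$ are balanced, then $\Delta_w(\pi,\tilde\pi)\lesssim\beta$.*

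The policies in (ii) and (iii) need not be covered. The proof is in Appendix A.

### 3.2 Lagrangian estimation around an anchor

We call the elements of the smaller of $\mathcal W$ and $\Pi$ *keys*, breaking a tie arbitrarily. By Proposition 1, all balanced pairs with a given key are close. We represent them by one balanced pair $\bar p=(\bar w,\bar\pi)$, the *anchor*, chosen using only $\mathcal D_1$.

At the anchor we fit one critic for each reward. Define
$$
G_i(q,\tilde q)=\widehat{\mathbb E}_1\Big[\bar w\Big\{(\tilde q-q)(\kappa r_i+d_{\bar\pi}q)-\frac\kappa6(\tilde q-q)^2\Big\}\Big].
$$
By a deterministic rule, choose a distribution $\zeta_i$ on $\mathcal Q$ such that
$$
\max_{\tilde q\in\mathcal Q}\mathbb E_{q\sim\zeta_i}G_i(q,\tilde q)
\le\min_\zeta\max_{\tilde q\in\mathcal Q}\mathbb E_{q\sim\zeta}G_i(q,\tilde q)+H\beta.\tag{2}
$$
The critic is $\bar q_i=\mathbb E_{q\sim\zeta_i}q$. We split its residual into two parts,
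$$
X_i=\kappa r_i+d_{\bar\pi}\bar q_i,\qquad
Y_{i,\pi}=\gamma\big(\bar q_i(s',\pi)-\bar q_i(s',\bar\pi)\big),
$$
both in $[-1,1]$. The *score* of a pair is computed on the second half of the data:
$$
U_i(w,\pi)=\kappa\bar q_i(s_0,\pi)+\widehat{\mathbb E}_2\big[w\{X_i+\eta X_i^2+Y_{i,\pi}+Y_{i,\pi}^2\}\big].
$$
For balanced pairs with the anchor's key, $U_i$ estimates $\kappa v_i(\pi)$. The squared terms also make the score optimistic at $w^*$, even when $w^*$ is far from the anchor. The score remains affine in $w$.

### 3.3 Primal-dual algorithm

The algorithm has two deterministic players. The *outer* player proposes keys, and the *inner* player proposes the other component of a pair. Feedback has the form $(F,f)$. The $w$-player uses the affine function $F$, and the $\pi$-player uses the state-action function $f$. All ties are broken deterministically.

**Algorithm 1 (Anchored primal-dual method).** In each outer round:

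1. Obtain a key from the outer player, and restart the inner player.
2. In each inner round, let the inner player complete the key to a pair $p=(w,\pi)$.
   - If $p$ is not balanced, choose $f\in\mathcal F$ minimizing $\widehat T(w,\pi;f)$. Give the inner player $(\widehat T(\cdot,\pi;f),f)$, and go to the next inner round.
   - If $p$ is the first balanced pair of this outer round, make it the anchor and fit the critics by (2).
   - If $U_i(p)<\kappa\tau_i-\xi$ for some $i\ge1$, choose such an $i$. Otherwise, record $\pi$ as a candidate with score $U_0(p)$, and set $i=0$.
   - Give the inner player $(U_i(\cdot,\pi),\bar q_i)$.
3. Give the outer player the average feedback of the inner rounds.

Return the candidate with the highest score, or any policy if none was recorded.

*Enumerating players* ignore the feedback and list their classes. They are always available. To avoid enumeration, one can use no-regret oracles, as in [1].

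**Definition 2.** The players are *no-regret* if each is run for $T$ rounds, outputs members of its own class, and guarantees respectively
$$
\frac1T\sum_t\big(F_t(w^*)-F_t(w_t)\big)\le\frac\beta3,\qquad
\frac1T\sum_t\mathbb E_{s\sim d^*}[f_t(s,\pi^*)-f_t(s,\pi_t)]\le\frac\beta3.
$$
These bounds must hold for all affine $F_t$ whose linear parts have $\ell_1$-norm at most $6$, and all $f_t\in\operatorname{conv}(\mathcal F\cup\mathcal Q)$.

A *quadratic minimization oracle* for a class minimizes over that class a given quadratic polynomial in the function's values at $s_0$ and the observed states.

**Theorem 2.** *Under Assumptions 1 and 2, run Algorithm 1 with enumerating players or with no-regret players. With probability at least $1-\delta$, its output $\widehat\pi\in\Pi$ is an $\varepsilon_n$-solution, where*
$$
\varepsilon_n\lesssim\sqrt{\frac{CH\ell}{n}}+\frac{CH^{3/2}L}{n}.
$$
*With no-regret players, it makes $\operatorname{poly}(T,n,I)$ calls to the players and to quadratic minimization oracles for $\mathcal F$ and $\mathcal Q$.*

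The proof is in Appendix B. It uses only the feasibility of $\pi^*$, so the guarantee holds against any fixed feasible comparator in $\Pi$ whose ratio lies in $\mathcal W$.

Like PDOCRL, the no-regret implementation needs no min-max oracle. It does ask more in two respects: the minimizations are quadratic rather than linear, and the minimization and policy oracles must handle $\mathcal F$ as well as $\mathcal Q$.

### 3.4 Lower bound

**Theorem 3.** *There are absolute constants $c,N_0>0$ with the following property. Let $\gamma\ge1/2$, $C\ge32$, $\epsilon\le1/1280$ and $N_{\mathcal W},N_\Pi,N_{\mathcal Q}\ge N_0$. Consider the instances with one constraint and Slater margin at least $1/64$ that satisfy Assumptions 1 and 2 with classes of at most these sizes. Any learner that returns an $\epsilon$-solution with probability at least $0.9$ on every such instance needs*
$$
n\ge c\,CH\left(\frac{\log\min\{N_{\mathcal W},N_\Pi\}}{\epsilon^2}+\frac{\log(N_{\mathcal W}N_\Pi N_{\mathcal Q})}{\epsilon}\right).
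$$
*The learner may return any randomized, history-dependent policy. The bound also holds under the form of value realizability assumed in [1].*

The proof is in Appendix C. Thus Theorem 2 is optimal in $C$, $\epsilon$ and the three class sizes for each fixed $\gamma\ge1/2$. It is also optimal in $H$ when $\epsilon\le\ell/(\sqrt HL)$.

### 3.5 Adaptation to offline unconstrained RL

When $I=0$, an optimal policy is greedy for its own action values at the states it visits. This lets us use value functions as keys. Let $g_{q,\pi}(s)=\max_aq(s,a)-q(s,\pi)$. Call $(w,\pi)$ *$q$-greedy* if $g_{q,\pi}(s_0)=0$ and $\widehat{\mathbb E}_1[w\,g_{q,\pi}(s')]=0$.

**Algorithm 2.** Define $\alpha$ with $\ell=\log(2|\mathcal Q|/\delta)$. For each $q\in\mathcal Q$, search by enumeration for a balanced $q$-greedy pair. If there is one, take the first as an anchor, fit its critic, and compute $U_0$ at the anchor itself. Return the policy of the highest-scoring anchor.

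**Theorem 4.** *Let $I=0$ and $\ell_0=\log(2\min\{|\mathcal W|,|\Pi|,|\mathcal Q|\}/\delta)$. Run Algorithm 2 if $\mathcal Q$ is the smallest class, and Algorithm 1 otherwise. Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$
v_0(\pi^*)-v_0(\widehat\pi)\lesssim\sqrt{\frac{CH\ell_0}{n}}+\frac{CH^{3/2}L}{n}.
$$
*Conversely, the bound of Theorem 3 holds for unconstrained instances with the minimum taken over all three class sizes.*

The proof is in Appendix D. For example, fix $C,H,\delta$ and $N_{\mathcal Q}$, and let $N_{\mathcal W}=N_\Pi=N$. The unconstrained problem needs $\Theta(\epsilon^{-2}+\epsilon^{-1}\log N)$ samples. With one constraint, it needs $\Theta(\epsilon^{-2}\log N)$.

## 4 Conclusion

Under all-policy value realizability and one realizable ratio, the leading term of the sample complexity depends only on the smaller of the policy and ratio classes. The other two classes are paid for at the rate $1/\epsilon$, and neither payment can be avoided. It remains open to find the exact horizon dependence of that term, and to decide whether the oracles of PDOCRL suffice for our rate.

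## References

[1] S. Ko, A. Tewari, K. Hong. Offline constrained reinforcement learning under partial data coverage. arXiv:2505.17506.

[2] H. Le, C. Voloshin, Y. Yue. Batch policy learning under constraints. ICML, 2019.

[3] K. Hong, Y. Li, A. Tewari. A primal-dual-critic algorithm for offline constrained reinforcement learning. AISTATS, 2024.

[4] H. Wei et al. Adversarially trained weighted actor-critic for safe offline reinforcement learning. NeurIPS, 2024.

[5] H. Zhang et al. Safe and efficient: A primal-dual method for offline convex CMDPs under partial data coverage. NeurIPS, 2024.

[6] G. Gabbianelli et al. Offline primal-dual reinforcement learning for linear MDPs. AISTATS, 2024.

[7] N. Jiang, J. Huang. Minimax value interval for off-policy evaluation and policy optimization. NeurIPS, 2020.

[8] H. Zhu, P. Rashidinejad, J. Jiao. Importance weighted actor-critic for optimal conservative offline reinforcement learning. NeurIPS, 2023.

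[9] T. Xu, Y. Liang, G. Lan. CRPO: A new approach for safe reinforcement learning with convergence guarantee. ICML, 2021.

[10] S. Athey, S. Wager. Policy learning with observational data. Econometrica, 2021.

[11] D. Foster, V. Syrgkanis. Orthogonal statistical learning. Annals of Statistics, 2023.

[12] P. Liao, Z. Qi, R. Wan, P. Klasnja, S. Murphy. Batch policy learning in average reward Markov decision processes. arXiv:2007.11771.

[13] N. Kallus, M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. Operations Research, 2022.

[14] M. Uehara, M. Imaizumi, N. Jiang, N. Kallus, W. Sun, T. Xie. Finite sample analysis of minimax offline reinforcement learning: Completeness, fast rates and first-order efficiency. arXiv:2102.02981.

[15] L. van der Laan, N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.

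[16] L. van der Laan, N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

[17] Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. Preprint, 2018.

[18] R. Liu, A. Olshevsky. Temporal difference learning as gradient splitting. ICML, 2021.

[19] Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: $\rho$-estimation. Inventiones Mathematicae, 2017.

[20] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. arXiv:2111.10919.

[21] H. Liu, B. Snyder, C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.

[22] E. Hazan. Introduction to Online Convex Optimization, Chapter 7. Foundations and Trends in Optimization, 2016.

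## Appendix A. Analysis of balanced pairs

### A.1 Concentration

Let $\omega\in[0,C]$ and $\psi\in[-6,6]$ be functions of a transition. Call $(\omega,\psi)$ *$b$-concentrated* on $\mathcal D_j$ if
$$
|(\widehat{\mathbb E}_j-\mathbb E)[\omega\psi]|\le\sqrt{b\,\mathbb E[\omega\psi^2]}+b.
$$
The variance of $\omega\psi$ is at most $C\mathbb E[\omega\psi^2]$. By Bernstein's inequality, a fixed pair is $(16Cx/n)$-concentrated with probability at least $1-2e^{-x}$.

Consider all pairs
$$
\big(w,\ d_\pi f+(d_\pi f)^2\big),\qquad
\Big(w,\ (\tilde q-q)(\kappa r_i+d_\pi q)-\tfrac\kappa6(\tilde q-q)^2\Big),
$$
with $w\in\mathcal W$, $\pi\in\Pi$, $f\in\mathcal F$, $q,\tilde q\in\mathcal Q$ and $0\le i\le I$. The logarithm of their number is $O(L)$. For $c_0$ large enough, they are all $\beta$-concentrated on $\mathcal D_1$ with probability at least $1-\delta/2$. All upper-bound proofs take place on this event.

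### A.2 Energy

Write $\|f\|_w^2=\mathbb E[wf^2]$. For $p=(w,\pi)$, draw $a'\sim\pi(\cdot|s')$, put $f'=f(s',a')$, and define
$$
\mathcal E_p(f)=\kappa f^2(s_0,\pi)+\mathbb E\big[w\{\gamma(f'-f)^2+\kappa f^2\}\big].
$$
The square root of $\mathcal E_p$ is a seminorm. Composing $f$ with a $K$-Lipschitz map that fixes zero multiplies the energy by at most $K^2$. Jensen's inequality, applied to $\gamma(f'-f)+\kappa(-f)$, and direct expansion give
$$
\mathbb E[w(d_\pi f)^2]\le\mathcal E_p(f),\qquad
\kappa\|f\|_w^2\le\mathcal E_p(f),\qquad
\mathcal E_p(f)=R_p(f^2)-2\mathbb E[wf\,d_\pi f].\tag{3}
$$

**Lemma 5.** *For every pair $p$ and every $f\in\mathcal F$,*
$$
\widehat T(p;f)\ge R_p(f)-4\beta.\tag{4}
$$
*If $p=(w,\pi)$ is balanced, then for $f\in\mathcal F_0$, $\vartheta\in\{1/24,\sqrt\kappa\}$, $u\in\mathcal U$ and all $i$,*
$$
|R_p(f)|\le2\vartheta\,\mathcal E_p(f)+9\beta/\vartheta,\tag{5}
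$$
$$
\mathcal E_p(u)\le-3\mathbb E[wu\,d_\pi u]+324\beta,\tag{6}
$$
$$
\kappa\mathbb E[w]+\mathcal E_p(q_i^\pi)\lesssim\kappa+\beta.\tag{7}
$$

*Proof.* Let $V=\mathbb E[w(d_\pi f)^2]$. Since $|d_\pi f|\le2$, concentration gives
$$
|\widehat T(p;f)-R_p(f)-V|\le3\sqrt{\beta V}+\beta\le V+4\beta.
$$
This proves (4). For balanced $p$ it also gives $R_p(f)\ge-2\mathcal E_p(f)-9\beta$ for all $f\in\mathcal F$. Applying this to $\pm\vartheta f$ proves (5).

Since $\mathcal E_p(u^2)\le4\mathcal E_p(u)$, inequality (5) with $\vartheta=1/24$ gives $R_p(u^2)\le\mathcal E_p(u)/3+216\beta$. Substituting into the identity in (3) proves (6).

Finally, $R_p(1)=\kappa(1-\mathbb Ew)$ and $\mathcal E_p(1)=\kappa(1+\mathbb Ew)$. Hence (5) gives $\kappa\mathbb Ew\lesssim\kappa+\beta$. The Bellman equation reads $\mathbb E[d_\pi q_i^\pi\mid z]=-\kappa r_i$, so (6) gives $\mathcal E_p(q_i^\pi)\le3\kappa\mathbb Ew+324\beta$. ∎

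### A.3 Proof of Proposition 1

Part (i) follows from (1) and (4).

For (ii), let $p=(w,\pi)$, $\tilde p=(\tilde w,\pi)$, $g=[w:\tilde w]$ and $\Gamma=\mathcal E_p(g)+\mathcal E_{\tilde p}(g)$. Using $w-\tilde w=(w+\tilde w)g$, we obtain
$$
\begin{aligned}
3R_p(\phi(g))+3R_{\tilde p}(\phi(-g))
&=-2\kappa g^2(s_0,\pi)+\mathbb E\big[(w+\tilde w)\{\gamma(2gg'-g'^2)-g^2\}\big]\\
&=-\Gamma.
\end{aligned}
$$
The map $\phi$ fixes zero and is $4/3$-Lipschitz on $[-1,1]$. Thus the energies of the two tests sum to at most $2\Gamma$. Applying (5) twice with $\vartheta=1/24$ gives
$$
\Gamma/3\le\Gamma/6+432\beta.\tag{8}
$$
Since $\kappa\Delta(w,\tilde w)\le\Gamma$, part (ii) follows.

For (iii), let $p=(w,\pi)$, $\tilde p=(w,\tilde\pi)$, $h=[\pi:\tilde\pi]$ and $\Gamma=\Delta_w(\pi,\tilde\pi)+2\|h\|_w^2$. Then
$$
3R_p(\phi(h))+3R_{\tilde p}(\phi(-h))
=\sum_{s,a}\nu_w(s)\{2h(\pi-\tilde\pi)-h^2(\pi+\tilde\pi)\}+2\|h\|_w^2=\Gamma.
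$$
For any $f$, we have $\mathcal E_p(f)\le2\sum_s\nu_w(s)f^2(s,\pi)+2\|f\|_w^2$, and likewise for $\tilde p$. Since $|\phi(x)|\le|x|$ on $[-1,1]$, the energies of the two tests again sum to at most $2\Gamma$. So (8) holds, which proves (iii). ∎

## Appendix B. Analysis of the primal-dual algorithm

The inner player is deterministic and restarts for each key. Until it proposes a balanced pair, its feedback depends only on $\mathcal D_1$. We can therefore define, for every key, the anchor and critics that this run would produce, if any. They are functions of $\mathcal D_1$ alone, whether or not the outer player ever proposes the key.

Condition on $\mathcal D_1$, and write $Z_i=X_i+\eta X_i^2$. With probability at least $1-\delta/2$, the following hold on $\mathcal D_2$ for all anchors and all $i$:

- **(a)** The pairs $(\bar w,Z_i)$ and $(w^*,Z_i)$ are $\alpha$-concentrated.
- **(b)** For all $w$ and $\pi$, the pairs $(w,Y_{i,\pi}+Y_{i,\pi}^2)$ and $\big((w+\bar w)/2,\ 2[w:\bar w]Z_i\big)$ are $\beta$-concentrated.

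The level $\alpha$ suffices in (a) because it involves at most $2(I+1)\min\{|\mathcal W|,|\Pi|\}$ pairs. We work on this event too.

### B.1 Accuracy of the critics

**Lemma 6.** *Let $p=(w,\pi)$ be balanced and share a component with the anchor $\bar p$. Then $\mathbb E_{q\sim\zeta_i}\mathcal E_p(q-q_i^\pi)\lesssim H\beta$ for every $i$.*

*Proof.* **At the anchor.** Write $q^\circ=q_i^{\bar\pi}$. The expression in braces in $G_i$ is bounded in absolute value by $\frac76|q-\tilde q|$. Hence $G_i(q,\tilde q)$ differs from its population version by at most
$$
\sqrt{2\beta}\,\|q-\tilde q\|_{\bar w}+\beta\le\frac\kappa{12}\|q-\tilde q\|_{\bar w}^2+7H\beta.
$$
By the Bellman equation, $G_i(q^\circ,\tilde q)\le7H\beta$ for all $\tilde q$. So (2) implies $\mathbb E_{q\sim\zeta_i}G_i(q,q^\circ)\le8H\beta$.

On the other hand, put $u=q-q^\circ$. The Bellman equation, (6) and (3) give
$$
G_i(q,q^\circ)\ge-\mathbb E[\bar wu\,d_{\bar\pi}u]-\frac\kappa4\|u\|_{\bar w}^2-7H\beta
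\ge\frac1{12}\mathcal E_{\bar p}(u)-115H\beta.
$$
Therefore $\mathbb E_{q\sim\zeta_i}\mathcal E_{\bar p}(q-q^\circ)\lesssim H\beta$.

**Changing the pair.** For $x,y\ge0$,
$$
x\le2y+2(\sqrt x-\sqrt y)^2\le2y+2\frac{(x-y)^2}{x+y}.\tag{9}
$$
Apply this to the weights if $\pi=\bar\pi$, and to the action probabilities if $w=\bar w$. By Proposition 1, $\mathcal E_p(f)\le2\mathcal E_{\bar p}(f)+O(H\beta)$ whenever $|f|\le1$. Thus $\mathbb E_{q\sim\zeta_i}\mathcal E_p(q-q^\circ)\lesssim H\beta$. This proves the lemma when $\pi=\bar\pi$.

**Changing the target.** Suppose $w=\bar w$. For $|f|\le1$, Cauchy–Schwarz and Proposition 1(iii) give
$$
\mathbb E\big[w\gamma^2(f(s',\pi)-f(s',\bar\pi))^2\big]\le2\Delta_w(\pi,\bar\pi)\lesssim\beta.\tag{10}
$$
The function $u=q_i^\pi-q^\circ$ lies in $\mathcal U$ and satisfies
$$
-\mathbb E[d_\pi u\mid z]=\gamma\mathbb E[q^\circ(s',\pi)-q^\circ(s',\bar\pi)\mid z].
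$$
By (6), (10) and (3),
$$
\mathcal E_p(u)\lesssim\|u\|_w\sqrt\beta+\beta\le\sqrt{H\beta\,\mathcal E_p(u)}+\beta.
$$
Hence $\mathcal E_p(u)\lesssim H\beta$. The triangle inequality for $\sqrt{\mathcal E_p}$ completes the proof. ∎

### B.2 Accuracy of the scores

Put $e_n=\sqrt{\kappa\alpha}+\sqrt H\beta$. Then $\alpha\le\sigma\sqrt\alpha\le e_n$ and $\xi\lesssim e_n$.

**Lemma 7.** *For every anchor and every $i$:*

*(i) For all $\pi\in\Pi$, $\ U_i(w^*,\pi)\ge\kappa v_i(\pi^*)+R_{(w^*,\pi)}(\bar q_i)-\xi+\beta$.*

*(ii) For every balanced $p=(w,\pi)$ that shares a component with the anchor, $\ |U_i(p)-\kappa v_i(\pi)|\lesssim e_n$.*

*Proof.* We drop the indices on $X$, $Y$, $Z$ and $\bar q$. For any pair $p=(w,\pi)$, the population version of the score is
$$
\kappa\mathbb E[wr_i]+R_p(\bar q)+\eta\mathbb E[wX^2]+\mathbb E[wY^2].\tag{11}
$$

For (i), note that $|Z|\le2|X|$ and $|Y+Y^2|\le2|Y|$. By (a) and (b), the sampling error at $(w^*,\pi)$ is at most
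$$
\big(\eta\mathbb E[w^*X^2]+\alpha/\eta+\alpha\big)+\big(\mathbb E[w^*Y^2]+2\beta\big).
$$
The two expectations cancel the last two terms of (11). The remainder is at most $\xi-\beta$, and $\mathbb E[w^*r_i]=v_i(\pi^*)$. This proves (i).

For (ii), we bound the bias, the squared terms and the sampling error.

**Bias.** By (1), the first two terms of (11) sum to $\kappa v_i(\pi)+R_p(\bar q-q_i^\pi)$. Inequality (5) with $\vartheta=\sqrt\kappa$ and Lemma 6 give
$$
|R_p(\bar q-q_i^\pi)|\le2\sqrt\kappa\,\mathbb E_{q\sim\zeta_i}\mathcal E_p(q-q_i^\pi)+9\sqrt H\beta\lesssim\sqrt H\beta.
$$

**Squared terms.** By (3), (7), Lemma 6 and convexity of the energy,
$$
\mathbb E[\bar wX^2]\le2\kappa^2\mathbb E[\bar w]+2\mathcal E_{\bar p}(\bar q)\lesssim\sigma^2.
$$
By (9) and Proposition 1(ii), also $\mathbb E[wX^2]\lesssim\sigma^2$. Thus $\eta\mathbb E[wX^2]\lesssim\sigma\sqrt\alpha$. Moreover $\mathbb E[wY^2]\lesssim\beta$, because either $Y=0$ or (10) applies.

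**Sampling error.** Split the integrand of the score as
$$
\bar wZ+(w-\bar w)Z+w(Y+Y^2).
$$
By (a), the first term has error $O(\sigma\sqrt\alpha)$. By (b), the second has error at most $\sqrt{8\beta\Delta(w,\bar w)}+\beta\lesssim\sqrt H\beta$, and the third has error $O(\beta)$. Every contribution is $O(e_n)$. ∎

### B.3 Proof of Theorem 2

For a round with pair $(w,\pi)$ and feedback $(F,f)$, define the margin
$$
m=F(w^*)-F(w)+\mathbb E_{s\sim d^*}[f(s,\pi^*)-f(s,\pi)].
$$
By (1), $m=F(w^*)-F(w)-R_{(w^*,\pi)}(f)$.

**Some round has $m<\beta$.** Enumerating players eventually propose $(w^*,\pi^*)$, where $m=0$. For no-regret players, average $m$ over all $T^2$ rounds. The inner player's part averages to at most $\beta/3$ within each outer round. The key is constant within an outer round, so the remaining part is the outer player's average regret on the averaged feedback. This is also at most $\beta/3$.

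**That round records a good candidate.** If the pair is not balanced, then $F(w)<-5\beta$, and (4) gives $m>\beta$. If it is balanced and index $i$ is used, Lemma 7(i) gives
$$
m\ge\kappa v_i(\pi^*)-\xi-U_i(w,\pi)+\beta.
$$
For $i\ge1$, feasibility of $\pi^*$ makes the right side larger than $\beta$. A round with $m<\beta$ therefore records a candidate with score above $\kappa v_0(\pi^*)-\xi$.

**Guarantee for the output.** The returned candidate thus satisfies $U_0>\kappa v_0(\pi^*)-\xi$ and $U_i\ge\kappa\tau_i-\xi$ for all $i\ge1$. By Lemma 7(ii), it is an $O(He_n)$-solution. Since $He_n=\sqrt{H\alpha}+H^{3/2}\beta$, the error bound follows.

**Oracle calls.** Each balance test is one quadratic minimization over $\mathcal F$. Problem (2) is solved at most $(I+1)T$ times, as follows.

Let $x(q)\in[0,1]^n$ list the values $q(z)$ and $q(s',\bar\pi)$ on $\mathcal D_1$. The payoff $G_i(q,\tilde q)$ is quadratic in $x(\tilde q)$ and affine in $\Phi(q)=(x(q),x(q)x(q)^\top)$. Online conditional gradient [22] is deterministic and makes one linear minimization per round. Over $K$ rounds with $\Lambda$-Lipschitz convex losses, on a convex set of diameter $D$, its regret is $O(D\Lambda K^{3/4})$.

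Run it on $\operatorname{conv}\Phi(\mathcal Q)$ against best responses $\tilde q$. Each round takes two quadratic minimizations over $\mathcal Q$. The average iterate is an explicit mixture whose value is within $O(D\Lambda K^{-1/4})$ of the minimum in (2). Here $D\lesssim n$, $\Lambda\lesssim C$ and $H\beta\ge C/n$, so $K=\operatorname{poly}(n)$ suffices. ∎

## Appendix C. Proof of Theorem 3

Symbols introduced here are local to the lower bounds.

### C.1 Hiding an index

**Lemma 8.** *For $k\in[N]$, suppose that one observation has density $1+\psi_k$ with respect to a reference law. Assume $\mathbb E_0[\psi_j\psi_k]=0$ for $j\ne k$, and $\mathbb E_0\psi_k^2\le\chi$. Let $\mathbb P_k$ and $\mathbb P_0$ be the corresponding laws of $n$ observations and the learner's random seed. For every event $E$ and every random set $S\subseteq[N]$ with $|S|\le s$,*
$$
\frac1N\sum_k\mathbb P_k(E\cup\{k\in S\})\le\mathbb P_0(E)+(1+\sqrt s)\sqrt{e^{n\chi}/N}.
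$$

*Proof.* The likelihood ratios $\Lambda_k$ satisfy $\mathbb E_0[\Lambda_j\Lambda_k]=1$ for $j\ne k$, and $\mathbb E_0\Lambda_k^2\le e^{n\chi}$. Their average has mean one and variance at most $e^{n\chi}/N$. Hence $N^{-1}\sum_k\mathbb P_k(E)\le\mathbb P_0(E)+\sqrt{e^{n\chi}/N}$. By Cauchy–Schwarz, $N^{-1}\sum_k\mathbb E_0[\Lambda_k\mathbf 1\{k\in S\}]\le\sqrt{se^{n\chi}/N}$. ∎

We also use Bessel's inequality: if $x$ is uniform on $\{\pm1\}^N$, then $\sum_k(\mathbb E[x_kF])^2\le\mathbb EF^2$.

### C.2 A common template

Put $\epsilon'=640\epsilon\le1/2$. The actions are $\pm1$. There are four layers, numbered $0$ to $3$, and two absorbing states $\oplus$ and $\ominus$. Layers $0$ and $1$ are $\{s_0\}$ and $\{s_1\}$.

From $s_0$, either action leads to $s_1$ with probability $\lambda$, and otherwise to $\ominus$. From $s_1$, the process passes through layers $2$ and $3$ and is then absorbed. The *success probability* of a policy is its probability of reaching $\oplus$, given that it reaches $s_1$. Its value for the reward $\mathbf 1_\oplus$ is $\lambda\gamma^4$ times this probability.

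Unless stated otherwise, $r_0=\mathbf 1_\oplus$ and the constraint is vacuous, with $r_1\equiv1$ and $\tau_1=0$. Policies in $\Pi$ play $+1$ wherever no action is specified.

The distribution $\mu_D$ gives mass $8\kappa/C$ to layer $0$ and mass $8\lambda\kappa/C$ to each other layer. Logged actions are uniform unless stated otherwise. The remaining mass is at least $1/2$ and is uniform on the four absorbing state-action pairs.

In every family below, the conditional state-action law of $\pi^*$ on layer $j$ has density at most $8$ with respect to the conditional data law. On that layer, $w^*$ equals this density times $C\gamma^j/8$. On the absorbing pairs, $w^*$ is at most $8$ and is the same throughout the family. Hence $w^*\le C$.

We let $\mathcal W$ and $\mathcal Q$ collect the required functions over all instances of a family. The resulting sizes and the bounds to be proved are as follows.

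| Family | Ratios | Policies | Value functions per reward | Order of the lower bound |
|---|---|---|---|---|
| A1 | $2N$ | $2N$ | $4$ | $CH\log N/\epsilon^2$ |
| A2 | $2$ | $2N$ | $4$ | $CH\log N/\epsilon$ |
| B | $2N$ | $2$ | $4$ | $CH\log N/\epsilon$ |
| C | $2$ | $2$ | $4N$ | $CH\log N/\epsilon$ |

The assumption of [1] involves three reward combinations when $I=1$. Under either form of realizability, each class therefore has size at most $12$ or at most $12N$, as the table indicates.

### C.3 Families A1 and A2

**Construction.** Layer $2$ is $\{\pm1\}^M$, where $M$ will be taken large. Layer $3$ is $\{\pm1\}\times\{\pm1\}^N$. An instance is indexed by $k\in[N]$, $m\in[M]$ and one of five hypotheses
$$
h=(\iota_+,\iota_-,\theta)\in\{(+,+,+),\ (+,-,\pm),\ (-,+,\pm)\}.
$$
Put $o_+=1$ and $o_-=\theta$, and fix a bias $t\in(0,1]$. The transitions are:

- Action $a$ at $s_1$ leads to a uniform $y$ with $y_m=\iota_a$.
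- From $y$, the next state is $(\iota,u)$. Here $\iota=y_m$, and $u$ has density $1+t\,o_\iota u_k$ with respect to the uniform law.
- At $(\iota,u)$, action $o_\iota$ leads to $\oplus$, and the other action leads to $\ominus$.

On layer $2$, the data are uniform on $\{y_m=1\}$. On layer $3$, they have $\iota=1$, and $u$ has density $1+tu_k$.

The class $\Pi$ consists of the policies $\pi_{a,j}$, which play $a$ at $s_1$ and $u_j$ on layer $3$. From every state-action pair on layers $1$ and $2$, such a policy reaches $\oplus$ with probability $(1+t\mathbf 1\{j=k\})/2$. Its value functions therefore depend only on $\theta$ and $\mathbf 1\{j=k\}$. We take $\pi^*=\pi_{a,k}$ for an action $a$ with $\iota_a=1$.

In **A1**, set $\lambda=1$, $t=\epsilon'$, $r_0=\mathbf 1_\ominus$, $r_1=\mathbf 1_\oplus$ and $\tau_1=\gamma^4(1+t)/2$. Every policy has $v_0+v_1=\gamma^4$, so $\pi^*$ is optimal. Playing $o_\iota$ gives Slater margin $\gamma^4(1-t)/2\ge1/64$. The ratio $w^*$ can be chosen to depend only on $(a,k)$.

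In **A2**, set $\lambda=\epsilon'$ and $t=1$, and log only action $+1$ on layer $3$. The policy $\pi^*$ has success probability one, so it is optimal. Its law on layer $3$ equals the data law. Hence $w^*$ can be chosen to depend only on $a$.

**What a solution must satisfy.** Fix any policy, and let $b$ be twice its success probability minus one. Since $\lambda t=\epsilon'$, an $\epsilon$-solution in either family has
$$
|b-t|\le\frac{2\epsilon}{\lambda\gamma^4}\le\frac t{20}.
$$
Let $A_1$ and $A_3$ be the policy's actions on layers $1$ and $3$. Define $F_a(y,\iota,u)$ as the mean of $\mathbf 1\{A_1=a\}A_3$ when the policy is shown the states $s_0,s_1,y,(\iota,u)$. This function does not depend on the instance, and $|F_a|\le\Pr(A_1=a)$. With $y$ and $u$ uniform,
$$
b=\sum_a o_{\iota_a}\mathbb E\big[(1+\iota_ay_m)(1+t\,o_{\iota_a}u_k)F_a(y,\iota_a,u)\big]
=b_h+b'_{h,k}+b''_{h,k,m},
$$
where
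$$
b_h=\sum_a o_{\iota_a}\mathbb EF_a(y,\iota_a,u),\qquad
b'_{h,k}=t\,\mathbb E\Big[u_k\sum_aF_a(y,\iota_a,u)\Big].
$$
The term $b''_{h,k,m}$ is the correlation of $y_m$ with a function that is bounded by $2$ and does not depend on $m$. By Bessel's inequality, $|b'_{h,k}|>t/20$ for at most $400$ indices $k$. Likewise, $|b''_{h,k,m}|>t/20$ for at most $1600/t^2$ indices $m$.

Summing over $\theta$ cancels the terms with $\iota_a=-1$, so
$$
\sum_{h\ne(+,+,+)}b_h=2b_{(+,+,+)}.
$$
For the learner's output, let $E_h$ be the event $|b_h-t|\le3t/20$. The five events cannot occur together, since the left side would be at least $3.4t$ and the right side at most $2.3t$.

**Indistinguishability.** In the law of an observation, replace $y$ by an independent uniform vector. The resulting law $\mathbb P_k$ depends on neither $h$ nor $m$. Relative to it, the true density is $1+\iota_ay_m$ for transitions from layer $1$, is $1+y_m$ for transitions from layer $2$, and is one otherwise.

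Apply Lemma 8 to the index $m$, with $\chi=1$. For $M$ large enough, the probability of returning an $\epsilon$-solution, averaged over $m$, is at most
$$
\mathbb P_k\big(|b_h+b'_{h,k}-t|\le t/10\big)+0.01.
$$

Next replace $u$ by a uniform vector, obtaining a single law $\mathbb P_0$. The density is now $1+tu_k$ for transitions from layers $2$ and $3$, and one otherwise. So Lemma 8 applies to $k$ with $\chi=16\lambda t^2\kappa/C$.

Some $h$ has $\mathbb P_0(E_h)\le4/5$. For this $h$, the probability of returning an $\epsilon$-solution, averaged over $k$ and $m$, is at most
$$
0.81+21\sqrt{e^{n\chi}/N}.
$$
This is below $0.9$ if $n\chi\le\frac12\log N$ and $N$ exceeds an absolute constant. Since $\lambda t^2=\epsilon'^2$ in A1 and $\lambda t^2=\epsilon'$ in A2, the first two rows of the table follow.

### C.4 Families B and C

Set $\lambda=\epsilon'$. An instance is indexed by $(\theta,k)\in\{\pm1\}\times[N]$. Layer $2$ consists of states $(a,x)\in\{\pm1\}\times\{\pm1\}^N$, and layer $3$ is $\{\mathsf g,\mathsf b,\mathsf z_+,\mathsf z_-\}$. The states $\mathsf g$ and $\mathsf z_\theta$ lead to $\oplus$, and the other two lead to $\ominus$. The data on layer $3$ are uniform on $\{\mathsf g,\mathsf b\}$. Only the action at $s_1$ matters, and $\Pi$ contains its two choices.

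**Family B** (after [20]). Action $a$ leads to $(a,x)$, with $x$ uniform on $\{x_k=1\}$. The data on layer $2$ are uniform. From $(a,x)$, the probabilities of $(\mathsf g,\mathsf b,\mathsf z_a)$ are
$$
\Big(\tfrac12+\tfrac{a\theta}8,\ \tfrac12-\tfrac{a\theta}8,\ 0\Big)\ \text{ if }x_k=1,\qquad
\Big(\tfrac14-\tfrac{a\theta}8,\ \tfrac14+\tfrac{a\theta}8,\ \tfrac12\Big)\ \text{ if }x_k=-1.
$$
In both cases $\oplus$ is reached with probability $1/2+a\theta/8$. Hence the value functions do not depend on $k$.

The two rows average to $(3/8,3/8,1/4)$ for either $\theta$. For the reference law, make $x$ uniform and use this average row. On transitions from layers $1$ and $2$, the density is $1+x_k\psi$, where $|\psi|\le1$ and $\psi$ does not depend on $x$. Elsewhere the density is one.

**Family C.** Action $a$ leads to $(a,x)$, with $x$ uniform on $\{x_k=a\theta\}$. The next state is $\mathsf g$ if $x_k=1$, and $\mathsf b$ otherwise. The data on layer $2$ are uniform on $\{(a,x):x_k=1\}$. Hence $w^*$ can be chosen to depend only on $\theta$.

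For the reference law, replace $x$ by an independent uniform vector. The density is $1+a\theta x_k$ on transitions from layer $1$, is $1+x_k$ on transitions from layer $2$, and is one elsewhere.

In both families, the reference law does not depend on $\theta$, and Lemma 8 applies with $\chi=16\epsilon'\kappa/C$. The optimal action is $\theta$. Playing the other action with probability at least $1/2$ loses at least $\lambda\gamma^4/8>\epsilon$.

For one value of $\theta$, the event that the output plays $\theta$ with probability above $1/2$ has reference probability at most $1/2$. For this $\theta$, the probability of returning an $\epsilon$-solution, averaged over $k$, is at most $1/2+\sqrt{e^{n\chi}/N}$. This is below $0.9$ if $n\chi\le\frac12\log N$ and $N$ is large. The last two rows of the table follow.

To finish, take $N=\lfloor N'/12\rfloor$, where $N'$ is $\min\{N_{\mathcal W},N_\Pi\}$ for A1, $N_\Pi$ for A2, $N_{\mathcal W}$ for B and $N_{\mathcal Q}$ for C. The largest of the four bounds is at least their average, which proves Theorem 3. ∎

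## Appendix D. Analysis for offline unconstrained RL

We prove Theorem 4.

**Upper bound.** By Theorem 2, it suffices to analyze Algorithm 2. Add the pairs $(w,g_{q,\pi}(s'))$ to the event of Appendix A.1. Every $q$-greedy pair then satisfies
$$
\mathbb E[wg_{q,\pi}(s')]\le\sqrt{\beta\,\mathbb E[wg_{q,\pi}(s')]}+\beta,
$$
and hence $\mathbb E[wg_{q,\pi}(s')]\le3\beta$.

There are at most $|\mathcal Q|$ anchors, and they depend only on $\mathcal D_1$. So (a) and (b) of Appendix B hold with the new $\ell$, and Lemma 7(ii) applies at each anchor. It remains to show that some anchor has an $O(H\beta)$-optimal policy.

Let $q^*=q_0^{\pi^*}$. We have $g_{q^*,\pi^*}(s)=0$ whenever $d^*(s)>0$. Otherwise, changing the policy to a greedy action at $s$ alone would leave $s$ reachable and strictly increase the value. Hence $(w^*,\pi^*)$ is almost surely $q^*$-greedy. It is also balanced, so the key $q^*$ has an anchor $p=(w,\pi)$.

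Put $g=g_{q^*,\pi}$ and $u=(q^*-q_0^\pi)_+\in\mathcal U$. The Bellman equations give
$$
q^*(z)-q_0^\pi(z)\le\gamma\mathbb E[g(s')+u(s',\pi)\mid z].
$$
The right side is nonnegative, so it also bounds $u(z)$. Thus $-\mathbb E[d_\pi u\mid z]\le\mathbb E[g(s')\mid z]$. Since $0\le u\le1$, inequality (6) gives $\mathcal E_p(u)\lesssim\beta$. Then (5) with $\vartheta=1/24$ gives
$$
\kappa u(s_0,\pi)=R_p(u)-\mathbb E[w\,d_\pi u]\lesssim\beta.
$$
Since $g(s_0)=0$, we conclude that $v_0(\pi^*)-v_0(\pi)\le g(s_0)+u(s_0,\pi)\lesssim H\beta$.

**Lower bound.** Families A2, B and C have vacuous constraints, so they already give the $1/\epsilon$ term.

For the leading term, use the template of Appendix C.2 with $\lambda=1$ and a single state on layer $2$. This state leads to a uniform $u\in\{\pm1\}^N$, and the data on layer $3$ are uniform. In instance $k$, action $a$ at $u$ leads to $\oplus$ with probability $(1+\epsilon'au_k)/2$. Let $\Pi$ consist of the $N$ policies $u\mapsto u_j$. The family needs $N$ ratios and $2N$ value functions.

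An $\epsilon$-solution must have $\mathbb E[A_3u_k]\ge19/20$. By Bessel's inequality, a given policy satisfies this for at most one $k$. For the reference law, replace the final transition by a fair coin. The density on layer $3$ is then $1\pm\epsilon'au_k$, with the sign given by the outcome. Lemma 8, with $E=\varnothing$, $s=1$ and $\chi=8\epsilon'^2\kappa/C$, gives $n\gtrsim CH\log N/\epsilon^2$. Taking $N=\lfloor\min\{N_{\mathcal W},N_\Pi,N_{\mathcal Q}\}/2\rfloor$ completes the proof. ∎
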